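# Banded H-systems: when the differential Arnoldi algorithm has a short recurrence

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction. 2. On banded differentiation matrices. 3. The five families. 4. From a banded matrix to a Riemann surface. 5. Identifying the potential and the seed. 6. When are H-systems T-systems? 7. Conclusion.

**Abstract.** An H-system is obtained by orthonormalising the derivatives of a seed function in the energy inner product of a Schrödinger operator $-\mathrm d^2/\mathrm dx^2+V$ on the real line. Its differentiation matrix is upper Hessenberg, and we determine when it is banded. We assume that $V$ is non-constant, continuously differentiable and bounded below, that $|V'|\le C(1+|V|)$, that the operator is strictly positive, and that the system is complete in the energy space.

Under these assumptions a differentiation matrix of any finite bandwidth is tridiagonal, and $V$ is a harmonic, Morse or Rosen–Morse potential. We list all the seeds. Most of these potentials admit just one, which generates Hermite, Laguerre or Jacobi functions. However, certain Rosen–Morse potentials admit two or three, and $\kappa^2+\mathrm e^{2x}$ admits a family with two complex parameters. As a consequence we find, in the same setting, all T-systems that diagonalise the Hamiltonian form.

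## 1 Introduction

### 1.1 Spectral methods in the energy inner product

Write $\partial=\mathrm d/\mathrm dx$ and $H=-\partial^2+V$. The linear Schrödinger equation $\mathrm iu_t=Hu$ on the real line conserves the Hamiltonian $\langle\!\langle u,u\rangle\!\rangle$, where

$$
\langle\!\langle f,g\rangle\!\rangle=\int_{-\infty}^\infty\big(f'\overline{g'}+Vf\overline g\big)\,\mathrm dx. \tag{1.1}
$$

Iserles & Webb (2026) propose to discretise this equation in a basis that is orthonormal with respect to (1.1). They generate the basis by the *differential Arnoldi algorithm*, which orthonormalises the successive derivatives of a *seed* $\varphi$. The outcome is an *H-system* $\Phi=\{\varphi_n\}_{n\in\mathbb Z_+}$, with

$$
\varphi_n'=\sum_{k=0}^{n+1}D_{k,n}\varphi_k,\qquad n\in\mathbb Z_+ .
$$

If $V$ is a positive constant, the differentiation matrix $\mathscr D=(D_{k,n})$ is skew-Hermitian and tridiagonal for every seed. We then have a Sobolev-orthogonal *T-system*, whose theory is well developed (Iserles & Webb 2019, 2023). For other potentials $\mathscr D$ is in general only upper Hessenberg, so that differentiating an $N$-term expansion costs $\mathcal O(N^2)$ operations instead of $\mathcal O(N)$.

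Iserles & Webb (2026) note that the harmonic potential with a Gaussian seed still gives a tridiagonal matrix. They also observe numerically that a Gaussian seed gives a nearly tridiagonal matrix for several other potentials, among them $x^4$. Since we are free to choose the seed, a question suggests itself: *for which potentials does some seed make $\mathscr D$ exactly banded, and which seeds do so?*

### 1.2 Short recurrences

For finite matrices, Faber & Manteuffel (1984) characterised the cases in which the Arnoldi recurrence is short for *every* starting vector. Their answer is a normality condition. It does not decide our question, which concerns a single, well-chosen starting vector.

Closer in spirit are results on polynomials orthogonal in the complex plane. There a short recurrence reduces, under suitable hypotheses, to three terms and forces a line or an ellipse (Castrigiano & Klopfer 2000, Putinar & Stylianopoulos 2007, Khavinson & Stylianopoulos 2010). Our answer also resembles the theorem of Bochner (1929), although we assume neither a polynomial structure nor an eigenvalue equation.

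The three classical bases in our list are not new. They are Sturmian functions in the sense of Rotenberg (1962), and bases of this type are familiar in the J-matrix method (Ismail & Koelink 2011). The weighted orthogonality of Sturmians in momentum space is also known (see Antonsen 1998). The contribution of this paper is the converse, for arbitrary bandwidth, together with the exceptional seeds.

In Section 2 we specify the potentials under consideration and state the classification of complete banded H-systems. Section 3 constructs the systems, and Sections 4 and 5 prove that there are no others. The central observation is that a banded $\mathscr D$ makes the span of $\Phi$ invariant, up to finitely many dimensions, under a field of algebraic functions. Almost invariant subspaces of this kind appear in Tate (1968), and related dimension counts in Bachoc, Couvreur & Zémor (2018). In Section 6 we return to T-systems.

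## 2 On banded differentiation matrices

### 2.1 The setting

**Definition 1.** A real function $V\in\mathrm C^1(\mathbb R)$ is *admissible* if it is bounded below and there exist $C,\varepsilon>0$ such that

$$
|V'|\le C(1+|V|),\qquad \langle\!\langle f,f\rangle\!\rangle\ge\varepsilon\|f\|_{\mathrm L_2}^2,\quad f\in\mathrm C_c^\infty(\mathbb R).
$$

For such $V$ the form (1.1) makes

$$
\mathcal H_V=\Big\{f\in\mathrm H^1(\mathbb R):\int|V||f|^2\,\mathrm dx<\infty\Big\}
$$

a Hilbert space in which $\mathrm C_c^\infty(\mathbb R)$ is dense. The operator $H$, understood in the sense of distributions, is injective on $\mathcal H_V$.

A *seed* is a function $\varphi\ne0$ which lies in $\mathcal H_V$ together with all its derivatives. These derivatives are linearly independent, because $\mathrm L_2(\mathbb R)$ contains no nonzero exponential polynomial. Let $\mathbb P_n$ denote the polynomials of degree at most $n$, and set

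$$
\mathcal K_n=\{p(\partial)\varphi:p\in\mathbb P_n\},\qquad \mathcal K=\bigcup_n\mathcal K_n,\qquad \mathcal N=H\mathcal K .
$$

We write $\deg p(\partial)\varphi=\deg p$. Note that $\mathcal K$ determines $\varphi$ up to a constant factor. The H-system is *complete* if $\mathcal K$ is dense in $\mathcal H_V$. Its matrix is *banded* if, for some $s\ge1$, we have $D_{k,n}=0$ whenever $n>k+s$.

By admissibility, there is a bounded self-adjoint operator $S$ on $\mathcal H_V$ such that

$$
\langle\!\langle Sf,g\rangle\!\rangle=\int V'f\overline g\,\mathrm dx .
$$

Equivalently, $HSf=V'f$.

**Lemma 2.** *Let $V$ be admissible, $\Phi$ complete and $s\ge1$. The following are equivalent:*

1. *$D_{k,n}=0$ whenever $n>k+s$;*
2. *$S\mathcal K_n\subseteq\mathcal K_{n+s}$ for all $n$;*
3. *$\partial H\mathcal K_n\subseteq H\mathcal K_{n+s}$ for all $n$.*

*Proof.* Integration by parts gives

$$
D_{n,k}+\overline{D_{k,n}}=-\int V'\varphi_k\overline{\varphi_n}\,\mathrm dx=-\langle\!\langle S\varphi_k,\varphi_n\rangle\!\rangle. \tag{2.1}
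$$

Since $D_{n,k}=0$ for $n>k+1$, completeness shows that 1 and 2 are equivalent. The identity $\partial Hf=H(f'+Sf)$ and the injectivity of $H$ show that 2 and 3 are equivalent. ∎

### 2.2 The classification

The substitution $V(x)\mapsto\ell^2V(\ell x+x_0)$, $\varphi(x)\mapsto c\,\varphi(\ell x+x_0)$, with $\ell\in\mathbb R\setminus\{0\}$, $x_0\in\mathbb R$ and $c\in\mathbb C\setminus\{0\}$, preserves admissibility, completeness and bandwidth. We call it a *rescaling*. Throughout,

$$
y=\tanh x,\qquad \omega_{a,b}=(1-y)^a(1+y)^b .
$$

**Theorem 3.** *Let $V$ be admissible and non-constant, and let $\varphi$ be a seed. The following are equivalent:*

(a) *$\Phi$ is complete and $\mathscr D$ is banded;*

(b) *$\Phi$ is complete and $\mathscr D$ is tridiagonal;*

(c) *after rescaling, $(V,\varphi)$ belongs to one of the families below, in which $\kappa,\alpha,\beta>0$.*

**I. Harmonic.** *With $\gamma>-1$,*
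$$V=x^2+\gamma,\qquad \varphi=\mathrm e^{-x^2/2}.$$

**II. Morse.** *With $\gamma>-2\kappa-1$,*
$$V=\kappa^2+\gamma\mathrm e^x+\mathrm e^{2x},\qquad \varphi=\exp(\kappa x-\mathrm e^x).$$

**III. Rosen–Morse.** *With $\gamma>-(\alpha+\beta)(\alpha+\beta+1)$,*
$$V=2\alpha^2(1+y)+2\beta^2(1-y)+\gamma(1-y^2),\qquad \varphi=\omega_{\alpha,\beta}.$$

**IV. Exceptional Rosen–Morse.** *With $\alpha\ne\beta$, the potential is $V=4\alpha^2+(\beta^2-\alpha^2)(1-y)^2$, and*
$$\varphi=[2+(\alpha+\beta)(1-y)]\,\omega_{\alpha,\beta}\qquad\text{or, if }\alpha>1,\qquad\varphi=\omega_{\alpha-1,\beta}.$$

**V. Exceptional Morse.** *With $a,b\in\mathbb C$, $\operatorname{Re}a>-\frac12$ and $\operatorname{Re}b>1$,*
$$V=\kappa^2+\mathrm e^{2x},\qquad \varphi=\int_0^\infty\frac{k^{2a+1}}{(1+k^2)^{a+b}}\,\mathrm J_\kappa(k\mathrm e^x)\,\mathrm dk .$$

In particular, no seed gives a complete banded H-system for $V=x^4$.

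Completeness cannot be omitted. If $V=2+\cos3x$ and the Fourier transform of $\varphi$ is supported in $[-1,1]$, then the integral in (2.1) vanishes and $\mathscr D$ is tridiagonal.

## 3 The five families

In this section we prove that (c) implies (b). That (b) implies (a) is trivial.

### 3.1 Example 1: Sturmian functions

In families I–III the differential equations of the classical orthogonal polynomials take the form $H\chi_n=\lambda_n\varrho\chi_n$, with the following data.

| | $\varrho$ | $\chi_n$ | $\lambda_n$ |
|---|---|---|---|
| I | $1$ | $\mathrm e^{-x^2/2}\mathrm H_n(x)$ | $2n+1+\gamma$ |
| II | $\mathrm e^x$ | $\exp(\kappa x-\mathrm e^x)\mathrm L_n^{(2\kappa)}(2\mathrm e^x)$ | $2n+2\kappa+1+\gamma$ |
| III | $1-y^2$ | $\omega_{\alpha,\beta}\mathrm P_n^{(2\alpha,2\beta)}(y)$ | $(n+\alpha+\beta)(n+\alpha+\beta+1)+\gamma$ |

The restriction on $\gamma$ says that $\lambda_0>0$, which is necessary for admissibility. It is also sufficient. The form (1.1) is affine in $\gamma$, it is coercive for large $\gamma$, and it is nonnegative when $\lambda_0=0$, since $\chi_0$ is then a positive solution of $H\chi=0$.

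In each case $\mathcal K_n$ consists of $\chi_0$ times the polynomials of degree at most $n$ in $x$, $\mathrm e^x$ or $y$, respectively. The $\chi_n$ are orthogonal and complete in $\mathrm L_2(\varrho\,\mathrm dx)$, a space that contains $\mathcal H_V$. Moreover,

$$
\langle\!\langle f,\chi_n\rangle\!\rangle=\lambda_n\int f\chi_n\varrho\,\mathrm dx .
$$

Thus, up to normalisation, the $\chi_n$ form the H-system, and it is complete. Finally, $H\mathcal K_n=\varrho\mathcal K_n$ and $\varrho'/\varrho$ has degree at most one in the relevant variable. Lemma 2 therefore applies with $s=1$. For instance, the Laguerre recurrences give, in family II,

$$
\chi_n'=-\tfrac12(n+2\kappa)\chi_{n-1}-\tfrac12\chi_n+\tfrac12(n+1)\chi_{n+1}. \tag{3.1}
$$

### 3.2 Example 2: Exceptional Rosen–Morse systems

For $\operatorname{Re}a,\operatorname{Re}b>0$ let $\mathcal P_{a,b}=\omega_{a,b}\mathbb C[y]$. Since $\partial=(1-y^2)\,\mathrm d/\mathrm dy$,

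$$
\partial(\omega_{a,b}y^n)=\omega_{a,b}\big[-(a+b+n)y^{n+1}+\text{lower powers}\big]. \tag{3.2}
$$

Hence the derivatives of $\omega_{a,b}$ span $\mathcal P_{a,b}$.

Put $\tau=\mathrm e^{-2x}$. Every $f\in\mathcal P_{a,b}$ has expansions $\sum_{j\ge0}f_j^+\tau^{a+j}$ at $+\infty$ and $\sum_{j\ge0}f_j^-\tau^{-b-j}$ at $-\infty$. Differentiation multiplies $f_j^+$ by $-2(a+j)$ and $f_j^-$ by $2(b+j)$. For the potential of family III we have

$$
(Hf)_j^+=4[\alpha^2-(a+j)^2]f_j^++\sum_{i=1}^jV_if_{j-i}^+,\qquad V_i=4(-1)^i(\alpha^2-\beta^2-i\gamma). \tag{3.3}
$$

The same holds at $-\infty$, with $b$ in place of $a$ and with $\alpha,\beta$ interchanged.

The potential of family IV is the case $\gamma=\alpha^2-\beta^2$, that is, $V_1=0$. Its first seed equals $(\partial+2\alpha+2)\omega_{\alpha,\beta}$, so that

$$
\mathcal K_n=\{f\in\omega_{\alpha,\beta}\mathbb P_{n+1}:f_1^+=0\}.
$$

By (3.3), $H$ maps this space into $\omega_{\alpha+2,\beta+1}\mathbb P_n$. For the second seed $\mathcal K_n=\omega_{\alpha-1,\beta}\mathbb P_n$, and $H$ maps this into

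$$
\{h\in\omega_{\alpha-1,\beta+1}\mathbb P_{n+1}:h_1^+=0\}.
$$

In both cases the target has dimension $n+1$, so it equals $H\mathcal K_n$. Differentiation maps each target into the next, which is condition 3 of Lemma 2 with $s=1$.

It remains to check completeness. Here $\mathcal H_V=\mathrm H^1(\mathbb R)$, with an equivalent norm. Each seed is analytic and decays exponentially in a strip, so $\hat\varphi$ decays exponentially and vanishes almost nowhere. Polynomials are therefore dense in $\mathrm L_2((1+\xi^2)|\hat\varphi|^2\,\mathrm d\xi)$, and $\mathcal K$ is dense in $\mathrm H^1(\mathbb R)$.

### 3.3 Example 3: Exceptional Morse systems

Let $V=\kappa^2+\mathrm e^{2x}$ and $r=\mathrm e^x$. Then

$$
\langle\!\langle f,f\rangle\!\rangle=\int_0^\infty\Big(|f_r|^2+\frac{\kappa^2}{r^2}|f|^2+|f|^2\Big)r\,\mathrm dr .
$$

The Hankel transform $\tilde f(k)=\int_0^\infty f\,\mathrm J_\kappa(kr)\,r\,\mathrm dr$ is a unitary involution of $\mathrm L_2(r\,\mathrm dr)$. It turns the Friedrichs realisation of the Bessel operator into multiplication by $k^2$. With $u=k^2/(1+k^2)$, it therefore maps $\mathcal H_V$ unitarily onto

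$$
\mathrm L_2\big((1+k^2)k\,\mathrm dk\big)=\mathrm L_2\big((0,1),\tfrac12(1-u)^{-3}\,\mathrm du\big). \tag{3.4}
$$

Translations in $x$ become dilations in $k$, so $\partial$ becomes $-2-\delta$, where

$$
\delta=k\frac{\mathrm d}{\mathrm dk}=2u(1-u)\frac{\mathrm d}{\mathrm du}.
$$

Furthermore $\int V'f\overline g\,\mathrm dx=2\int f\overline g\,r\,\mathrm dr$, so $S$ becomes multiplication by $2(1-u)$.

The seed of family V has transform $u^a(1-u)^b$. This belongs to (3.4) exactly when $\operatorname{Re}a>-\frac12$ and $\operatorname{Re}b>1$. Since $\operatorname{Re}(a+b)>0$, the analogue of (3.2) gives

$$
\tilde{\mathcal K}_n=u^a(1-u)^b\,\mathbb P_n .
$$

Hence $\tilde\varphi_n$ is a multiple of $u^a(1-u)^b\,\mathrm P_n^{(2\operatorname{Re}b-3,\,2\operatorname{Re}a)}(2u-1)$, and $\Phi$ is complete. Condition 2 of Lemma 2 evidently holds with $s=1$.

For $a=\kappa/2$ the seed is a multiple of the Macdonald function $\mathrm e^{\nu x}\mathrm K_{\nu-\kappa}(\mathrm e^x)$, where $\nu=a+b-1$ (Olver et al. 2010, 10.22.46). The choice $\nu=\kappa+\frac12$ recovers family II with $\gamma=0$.

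## 4 From a banded matrix to a Riemann surface

We now assume condition (a) of Theorem 3, with bandwidth parameter $s$, and write $U=V'$. Lemma 2 and the identity $U'f=(Uf)'-Uf'$ give

$$
U\mathcal K_n\subseteq H\mathcal K_{n+s},\qquad U'\mathcal K_n\subseteq H\mathcal K_{n+2s},\qquad \partial\mathcal N\subseteq\mathcal N, \tag{4.1}
$$

once we know that $V$ is smooth. By induction it then follows that

$$
\mathcal A\,\mathcal K\subseteq\mathcal N,\qquad\text{where }\mathcal A=\operatorname{span}\{U,U',U'',\dots\}. \tag{4.2}
$$

### 4.1 Analyticity

**Lemma 4.** *The functions $V$ and $\varphi$ are real-analytic.*

*Proof.* First, $S$ is injective on $\mathcal K$. Indeed, if $Sf=0$ with $f\ne0$, then $Uf=0$, so $f$ vanishes on an interval. The restriction of $\mathcal K$ to that interval is then finite-dimensional, contradicting completeness.

Fix $x_0\in\mathbb R$. By completeness there is $f_0\in\mathcal K$ with $f_0(x_0)\ne0$. Take $n>\max\{\deg f_0,\deg Sf_0\}$. By injectivity there is $f_1\in\mathcal K_n$ with $m=\deg Sf_1\ge n$. Near $x_0$ the equations

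$$
V'=\frac{VSf_0-(Sf_0)''}{f_0},\qquad (Sf_1)''=VSf_1-V'f_1
$$

express $V'$ and $\varphi^{(m+2)}$ rationally in terms of $V,\varphi,\dots,\varphi^{(m+1)}$, with denominator $f_0$. Solutions of such a system are analytic. ∎

We may therefore work in the field of meromorphic functions on $\mathbb R$. Put $\theta=U'/U$. If $\theta$ is constant, then $V$ is linear or of the form $v_0+v_1\mathrm e^{cx}$. Admissibility excludes the former, and in the latter case forces $v_0,v_1>0$. After rescaling, $V=\kappa^2+\mathrm e^{2x}$. We postpone this case to Subsection 5.3 and *assume until then that $\theta$ is non-constant*.

### 4.2 A field that almost preserves the Krylov space

Let $\mathcal R$ be the set of differential operators $L$ with meromorphic coefficients such that $L\mathcal K\subseteq\mathcal K+E$ for some finite-dimensional space $E$. This is an algebra containing $\partial$. If $\eta$ is a function in $\mathcal R$, then $\eta f\in\mathcal K$ for all $f$ in a subspace of finite codimension in $\mathcal K$.

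**Proposition 5.** *The field $F=\mathbb C(V,V',V'',\dots)$ is a finite extension of $\mathbb C(\theta)$ and is contained in $\mathcal R$. The space $F\mathcal K$ is finite-dimensional over $F$.*

*Proof.* We have $\dim H\mathcal K_n=n+1$. By (4.1), the spaces $U\mathcal K$ and $(U'-cU)\mathcal K$, for any $c\in\mathbb C$, have finite codimension in $\mathcal N$. Hence $\mathcal R$ contains $U^{-1}H$, $\theta$ and every $(\theta-c)^{-1}$. In particular, it contains $\mathbb C(\theta)$.

Next, (4.1) gives $\dim(\mathcal K_n+\theta\mathcal K_n)\le n+1+2s$. Set $W_j=\sum_{i=0}^j\theta^i\mathcal K_n$. Since $W_{j+1}=W_j+\theta^jW_1$ and $\theta^jW_0\subseteq W_j$, we obtain

$$
\dim W_j\le n+1+2sj .
$$

If $\mathcal K_n$ contains $m$ elements independent over $\mathbb C(\theta)$, then $\dim W_j\ge m(j+1)$. Letting $j\to\infty$ shows that $m\le2s$. Thus $\mathcal K$ spans a space of dimension at most $2s$ over $\mathbb C(\theta)$.

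Let $F_1$ be the ring of functions in $\mathcal R$. Given finitely many $\eta_i\in F_1$, there is a nonzero $f\in\mathcal K$ with all $\eta_if\in\mathcal K$. Consequently $F_1$ has dimension at most $2s$ over $\mathbb C(\theta)$. Being an integral domain, it is a field. It is closed under differentiation, because $\eta'=[\partial,\eta]$. Finally,

$$
[[U^{-1}H,\theta],\theta]=-2\theta'^2/U
$$

shows that $U\in F_1$. Hence $H\in\mathcal R$ and $V=H+\partial^2\in F_1$. Therefore $\mathbb C(\theta)\subseteq F\subseteq F_1$, and all the assertions follow. ∎

### 4.3 Only one singular point

By Proposition 5, $F$ is the function field of a compact Riemann surface $X$, on which $\partial$ is a meromorphic vector field. Also, $\varphi$ is annihilated by a monic operator $L\in F[\partial]$ of least order.

Let $w$ be a local coordinate at $p\in X$. We use Fabry's theorem (van der Put & Singer 2003, Chapter 3): *a linear differential operator of positive order over $\mathbb C((w))$ has a nonzero formal solution in a space*

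$$
\Sigma=\mathrm e^{Q}w^{\nu}\,\mathbb C((w^{1/r})),
$$

*where $r\in\mathbb N$, $\nu\in\mathbb C$ and $Q$ is a polynomial in $w^{-1/r}$ without constant term.*

Fix one such solution $Y$ of $LY=0$ for every $p$. The *order* of an element of $\Sigma$ is the real part of its leading exponent of $w$, disregarding $\mathrm e^Q$. By minimality of $L$, the rule $\sigma(P\varphi)=PY$, for $P\in F[\partial]$, defines an $F$-linear map $\sigma:F\mathcal K\to\Sigma$ that commutes with $\partial$.

We say that $p$ is *active*, with *slope* $\mu>0$, if $\operatorname{ord}\partial^nY=c-\mu n$ for some $c$ and all large $n$.

**Lemma 6.** *There is at most one active point, and its slope is at most $1$.*

*Proof.* At an active point, $\operatorname{ord}\sigma f=c-\mu\deg f$ for all $f\in\mathcal K$ of large degree. Given $\eta\in F\setminus\{0\}$, choose $f\in\mathcal K$ of large degree with $\eta f\in\mathcal K$. Then $\sigma(\eta f)=\eta\,\sigma f$ has very negative order, so $\eta f$ also has large degree. It follows that

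$$
\operatorname{ord}_p\eta=\mu\,(\deg f-\deg\eta f).
$$

Taking $\operatorname{ord}_p\eta=1$ gives $\mu\le1$. For two active points we may use the same $f$, so their valuations on $F$ are proportional and the points coincide. ∎

**Lemma 7.** *The vector field $\partial$ has no poles. At a point where it does not vanish, either the point is active with $\mu=1$ and $Q=0$, or both $Y$ and $V$ are power series in $w$.*

*Proof.* Suppose that $\partial$ is regular and nonzero at $p$, or has a pole there. We can choose $w$ so that $\partial=\mathrm d/\mathrm d\zeta$, where $\zeta=w^k$ and $k-1\ge0$ is the order of the pole.

Consider a nonzero $h\in\Sigma$. If $Q\ne0$, every differentiation lowers its order by $k$ plus the order of the pole of $Q$. If $Q=0$ and $h\notin\mathbb C[[\zeta]]$, the first power of $\zeta$ whose exponent is not in $\mathbb Z_+$ dominates all high derivatives. From then on every differentiation lowers the order by $k$.

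Therefore, if $Y\notin\mathbb C[[\zeta]]$, the point is active with $\mu\ge k$, and equality holds only if $Q=0$. Lemma 6 then gives $\mu=k=1$ and $Q=0$.

Suppose instead that $Y\in\mathbb C[[\zeta]]$. Then $\sigma\mathcal K\subseteq\mathbb C[[\zeta]]$, and the orders in $\sigma\mathcal N=H\sigma\mathcal K$ are bounded below. Since $\sigma\mathcal N$ is closed under $\partial$, the dichotomy above gives $\sigma\mathcal N\subseteq\mathbb C[[\zeta]]$. Hence $V\sigma\mathcal K\subseteq\mathbb C[[\zeta]]$. Some derivative of $Y$ is a unit, so $V\in\mathbb C[[\zeta]]$ and $F\subseteq\mathbb C((\zeta))$. As $F$ contains an element of order one, $k=1$. ∎

A nonzero holomorphic vector field exists only on a torus or on the sphere. On the sphere it has one double zero or two simple zeros. Accordingly, $F$ is a field of elliptic functions, or $\mathbb C(x)$, or $\mathbb C(\mathrm e^{cx})$ for some $c\in\mathbb C\setminus\{0\}$.

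In each case $V$ is meromorphic in $\mathbb C$. If $\Lambda$ is its group of periods, the points of $X$ at which $\partial\ne0$ are identified with $\mathbb C/\Lambda$.

## 5 Identifying the potential and the seed

### 5.1 Potentials with a pole

Suppose that $V$ has a pole in $\mathbb C$. By Lemmas 6 and 7, it has exactly one pole $p$ modulo $\Lambda$, and $p$ is the active point, with slope $1$.

**Lemma 8.** *After rescaling, $F=\mathbb C(y)$, the potential has poles only among $y=\pm1,\infty$, and $\varphi=\omega_{a,b}P(y)$. Here $\operatorname{Re}a,\operatorname{Re}b>0$ and $P$ is a polynomial with $P(\pm1)\ne0$.*

*Proof.* The space $\mathcal A_m=\operatorname{span}\{U,\dots,U^{(m)}\}$ has dimension $m+1$, since these functions have poles of different orders at $p$. By (4.2), there is a constant $C$ such that

$$
\mathcal A_m\varphi+\mathcal A_m\varphi'\subseteq\{h\in\mathcal N:\operatorname{ord}\sigma h\ge-m-C\}.
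$$

The space on the right has dimension at most $m+\mathcal O(1)$, because $H\in\mathcal R$ and the slope is $1$. For large $m$ the sum on the left is therefore not direct. Hence $\varphi'/\varphi\in F$ and $L=\partial-\varphi'/\varphi$.

A real period $T\ne0$ would make $\varphi(x+T)/\varphi(x)$ constant, which is impossible in $\mathrm L_2(\mathbb R)$. Since $V$ is real, $\Lambda$ is closed under conjugation, and so $\Lambda\subset\mathrm i\mathbb R$. The poles form a single coset of $\Lambda$, which is closed under conjugation and misses $\mathbb R$. After rescaling, $\Lambda=\mathrm i\pi\mathbb Z$ and the pole is at $\mathrm i\pi/2$. Thus $F=\mathbb C(y)$ and $p$ is the point $y=\infty$.

The vector field vanishes at $y=\pm1$. A pole of $\varphi'/\varphi$ there would make that point active, so there is none. At all other finite $y$, Lemma 7 shows that $\varphi'/\varphi$ has at most a simple pole, with residue in $\mathbb Z_+$ with respect to $x$. At infinity it is $\mathcal O(y)$, because $Q=0$. Integrating $\mathrm d\log\varphi/\mathrm dy=\varphi'/[(1-y^2)\varphi]$ gives the stated form, and $\varphi\in\mathrm L_2(\mathbb R)$ gives the inequalities. ∎

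**Proposition 9.** *If $V$ has a pole in $\mathbb C$, then, after rescaling, $(V,\varphi)$ belongs to family III or IV.*

*Proof.* Let $k_\pm\ge0$ be the orders of the poles of $V$ at $y=\pm1$. Let $m$ be the larger of $2$ and the order of its pole at $y=\infty$. Put

$$
\mathcal P=\mathcal P_{a,b},\qquad \mathcal Q=(1-y)^{-k_+}(1+y)^{-k_-}\mathcal P .
$$

Since $\varphi\in\mathcal H_V$ and $P(\pm1)\ne0$, we have $\mathcal P\subset\mathcal H_V$. Thus $H:\mathcal P\to\mathcal Q$ is injective. By (3.2), it raises every sufficiently large degree in $y$ by exactly $m$. Therefore

$$
\dim\mathcal Q/H\mathcal P=m+k_++k_- . \tag{5.1}
$$

Again by (3.2), $\mathcal K$ has finite codimension in $\mathcal P$. Hence $\mathcal N$ has finite codimension in $\mathcal Q$.

*Step 1: $\mathcal K$ and $\mathcal N$ are defined by conditions at $\pm\infty$.* By (4.2), multiplication defines a linear map

$$
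\mathcal A\to\operatorname{Hom}(\mathcal P/\mathcal K,\ \mathcal Q/\mathcal N).
$$

The source is infinite-dimensional and the target is not, so the kernel is nontrivial. Hence the ideal $\{q\in\mathbb C[y]:q\mathcal Q\subseteq\mathcal N\}$ is nonzero. It is closed under $\partial$, so its generator $q$ divides $(1-y^2)\,\mathrm dq/\mathrm dy$ and can vanish only at $\pm1$. For all large $M$, therefore,

$$
(1-y^2)^M\mathcal Q\subseteq\mathcal N,\qquad (1-y^2)^M\mathcal P\subseteq\mathcal K . \tag{5.2}
$$

The second inclusion follows from the first, because $H$ is injective and maps $(1-y^2)^M\mathcal P$ into $(1-y^2)^M\mathcal Q$.

*Step 2: the potential.* By (5.2), the codimension in (5.1) can be computed from the first $M$ expansion coefficients at each end. For elements of $\mathcal P$ and $\mathcal Q$, these can be prescribed independently at the two ends. At $+\infty$, the operator $H$ acts on them by a triangular matrix.

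If $k_+>0$, the diagonal of this matrix is a nonzero constant. If $k_+=0$, its entries are $V(+\infty)-4(a+j)^2$, and at most one of them vanishes, since $\operatorname{Re}a>0$. The same applies at $-\infty$. Each end thus contributes at most $1$ to (5.1).

Since $m\ge2$, we conclude that $m=2$ and $k_\pm=0$, and that one diagonal entry vanishes at each end, say for $j=j_\pm$. So $V$ is a polynomial of degree at most two in $y$. Its limits at $\pm\infty$ are positive by admissibility. It therefore has the form in family III, and

$$
a=\alpha-j_+,\qquad b=\beta-j_- .
$$

*Step 3: the seed.* On $\mathcal P/(1-y^2)^M\mathcal P$ the operator $\partial$ is diagonal in the coordinates $f_j^\pm$, with distinct eigenvalues $-2(a+j)$ and $2(b+j)$. Its invariant subspaces are therefore coordinate subspaces. Thus there are cofinite sets $J_\pm\subseteq\mathbb Z_+$ such that

$$
\mathcal K=\{f\in\mathcal P:f_j^\pm=0\text{ for }j\notin J_\pm\}.
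$$

They contain $0$, since $P(\pm1)\ne0$. Let $J'_\pm$ be the corresponding sets for $\mathcal N$.

For $j\in J_+$ there is $f\in\mathcal K$ that equals $\tau^{a+j}$ to arbitrarily high order at $+\infty$. By (3.3), $j\in J_+'$ unless $j=j_+$, and $j+i\in J'_+$ whenever $i\ge1$ and $V_i\ne0$. The same holds at $-\infty$. By (5.1), the codimension of $\mathcal N$ exceeds that of $\mathcal K$ by $2$. Hence $j_\pm\in J_\pm$ and $J'_\pm=J_\pm\setminus\{j_\pm\}$. In particular,

$$
j\in J_+,\quad i\ge1,\quad V_i\ne0\qquad\Longrightarrow\qquad j+i\in J_+\setminus\{j_+\}.
$$

If $V_1\ne0$, this forces $J_+=\mathbb Z_+$ and $j_+=0$. If $V_1=0$, then $\gamma=\alpha^2-\beta^2$, which is nonzero as $V$ is non-constant. In that case $V_i\ne0$ for all $i\ge2$, and $(J_+,j_+)$ is one of

$$
(\mathbb Z_+,0),\qquad(\mathbb Z_+\setminus\{1\},0),\qquad(\mathbb Z_+,1).
$$

The exceptional condition at $-\infty$ is $\gamma=\beta^2-\alpha^2$, so at most one end is exceptional. After a reflection we may assume that $(J_-,j_-)=(\mathbb Z_+,0)$. The three possibilities then give, respectively,

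$$
\mathcal K=\mathcal P_{\alpha,\beta},\qquad \mathcal K=(\partial+2\alpha+2)\mathcal P_{\alpha,\beta},\qquad \mathcal K=\mathcal P_{\alpha-1,\beta}\quad(\alpha>1).
$$

These spaces determine the seeds of families III and IV. ∎

### 5.2 Entire potentials

If $V$ has no poles in $\mathbb C$, it is a polynomial in $x$ or a Laurent polynomial in $t=\mathrm e^{cx}$. Correspondingly, $x$ or $t^{\pm1}$ belongs to $F\subseteq\mathcal R$.

We say that a smooth function $f$ has the *symbol* $[f]=p/q\in\mathbb C(z)$ if $q(\partial)f=p(\partial)\varphi$ with $q\ne0$. The symbol is unique and depends linearly on $f$. It satisfies $[f']=z[f]$, and it vanishes exactly for exponential polynomials.

Suppose that $x$, or $t$, maps some nonzero element of $\mathcal K$ into $\mathcal K$. The identities $xp(\partial)=p(\partial)x-p'(\partial)$ and $tp(\partial)=p(\partial-c)t$ show that $x\varphi$, or $t\varphi$, has a symbol $R\ne0$. They also give, respectively,

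$$
[xf]=\Big(R-\frac{\mathrm d}{\mathrm dz}\Big)[f],\qquad [tf]=R\,E[f],\quad\text{where }(Eg)(z)=g(z-c). \tag{5.3}
$$

Hence $H$ acts on symbols as a differential or difference operator $\hat H$ with rational coefficients. The set $\hat H\mathbb C[z]=[\mathcal N]$ is a nonzero $\mathbb C[z]$-module with bounded denominators, so it equals $q\,\mathbb C[z]$ for some rational $q$. Consequently $T=q^{-1}\hat H$ maps $\mathbb C[z]$ onto itself.

The degree of a rational function means below its order of growth at infinity.

**Lemma 10.** *Let $T=\sum_{k\ge0}b_k(z)(\mathrm d/\mathrm dz)^k$, with rational coefficients of bounded degree, map $\mathbb C[z]$ onto itself.*

(i) *Each $b_k$ is a polynomial of degree at most $k$.*

(ii) *Suppose that $T=\sum_ja_j(z)E^j$ is a finite sum with at least two nonzero terms. Then the $a_j$ are polynomials, and their maximal degree $e$ is attained at least twice. If it is attained exactly twice, then $e\le1$, and for $e=1$ the two leading coefficients sum to zero.*

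*Proof.* Applying $T$ to $1,z,z^2,\dots$ shows that the $b_k$ are polynomials. Let $\nu=\max_k(\deg b_k-k)$. The coefficient of $z^{n+\nu}$ in $Tz^n$ is a nonzero polynomial in $n$, so $T$ shifts all large degrees by $\nu$. Counting dimensions, surjectivity requires $\nu\le0$.

In (ii) we have $b_k=\sum_ja_j(-jc)^k/k!$. Inverting a Vandermonde matrix shows that the $a_j$ are polynomials. If $e$ were attained only once, then $e=\deg b_0\le0$, and the other nonzero $a_j$ would have negative degree. If $e$ is attained exactly twice, the leading terms cannot cancel in both $b_0$ and $b_1$. The remaining assertions now follow from (i). ∎

**Proposition 11.** *If $V$ is entire and $\theta$ is non-constant, then, after rescaling, $(V,\varphi)$ belongs to family I or II.*

*Proof.* Let $d=\deg R$. Suppose first that $V$ is a polynomial of degree $m\ge2$. Then

$$
\hat H=V\Big(R-\frac{\mathrm d}{\mathrm dz}\Big)-z^2=\sum_{k=0}^mh_k\Big(\frac{\mathrm d}{\mathrm dz}\Big)^k,
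$$

where $h_m$ is a nonzero constant. Since $h_k=h_mb_k/b_m$, Lemma 10 gives $\deg h_k\le k-\deg b_m$. In particular, $\deg h_0\le0$.

The function $h_0+z^2$ is obtained by applying $V(R-\mathrm d/\mathrm dz)$ to $1$. It has degree at most $0$ if $d\le0$, and degree $md$ otherwise. Hence $m=2$ and $d=1$.

Rescale so that $V=x^2+\gamma$, and define $R$ in the new variable. Then

$$
h_1=-2R,\qquad h_0=R^2-R'+\gamma-z^2 .
$$

As $\deg h_1=1$, the polynomial $b_2$ is constant. Thus $R$ is a linear polynomial and $h_0$ is constant, which gives $R=\pm z$. Now $x\varphi\mp\varphi'$ is an exponential polynomial in $\mathrm L_2(\mathbb R)$, so it vanishes. Therefore $\varphi$ is a multiple of $\mathrm e^{-x^2/2}$.

Suppose next that $V=\sum_jv_jt^j$. Replacing $t$ by $1/t$ if necessary, we may assume that $d\ge0$. By (5.3), $\hat H=\sum_jh_jE^j$, where $h_0=v_0-z^2$ and $\deg h_j=jd$ whenever $j\ne0$ and $v_j\ne0$.

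The maximal degree must be attained at least twice. Hence $d>0$, the largest index $m$ with $v_m\ne0$ satisfies $md=2$, and the maximum is attained exactly for $j=0$ and $j=m$. Lemma 10 gives $e\le1$. For $j\ne0$ with $v_j\ne0$ we then have

$$
0\le\deg a_j=e-2+jd,
$$

so $j\ge1$. Since $\theta$ is non-constant, it follows that $V=v_0+v_1t+v_2t^2$ with $v_1v_2\ne0$, and that $d=e=1$.

As $V$ is real, so is $c$. By admissibility we can rescale so that $c=1$ and $V=\kappa^2+\gamma\mathrm e^x+\mathrm e^{2x}$, with $\gamma\ne0$. In the new variable,

$$
h_0=\kappa^2-z^2,\qquad h_1=\gamma R(z),\qquad h_2=R(z)R(z-1),
$$

and $a_1$ is a nonzero constant. Thus $h_2/h_1$ and $h_0/h_1$ are linear polynomials with opposite leading coefficients. This means that $R=\epsilon(z-\epsilon'\kappa)$, with $\epsilon,\epsilon'\in\{\pm1\}$.

The exponential polynomial $\mathrm e^x\varphi-\epsilon(\varphi'-\epsilon'\kappa\varphi)$ lies in $\mathrm L_2(\mathbb R)$, so it vanishes. Hence $\varphi$ is a multiple of $\exp(\epsilon'\kappa x+\epsilon\mathrm e^x)$. Square integrability forces $\epsilon'=1$ and $\epsilon=-1$. ∎

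### 5.3 The exponential potential

It remains to treat the case postponed in Subsection 4.1.

**Proposition 12.** *If $V=\kappa^2+\mathrm e^{2x}$, then $\varphi$ is a multiple of a seed of family V.*

*Proof.* We use the Hankel transform of Subsection 3.3, under which $\tilde{\mathcal K}=\mathbb C[\delta]\tilde\varphi$. By Lemma 2,

$$
\mathcal Y=(1-u)\tilde{\mathcal K}\subseteq\tilde{\mathcal K}.
$$

The identity $\delta[(1-u)f]=(1-u)(\delta f-2uf)$ shows that $\mathcal Y$ is closed under $\delta$. Hence $\mathcal Y=\mathbb C[\delta]\chi$, where $\chi=q(\delta)\tilde\varphi$ for some polynomial $q\ne0$.

Take symbols with $\chi$ in place of $\varphi$, and with $\delta$, which is differentiation in $\log k$, in place of $\partial$. Put $t=k^2$. Multiplication by $1+t=(1-u)^{-1}$ maps $\mathcal Y$ onto $\tilde{\mathcal K}$, whose symbols form $q^{-1}\mathbb C[z]$. In particular, $t\chi\in\tilde{\mathcal K}$ has a symbol $R$. By (5.3), the operator

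$$
q(1+RE)=a_0+a_1E
$$

maps $\mathbb C[z]$ onto itself.

By Lemma 10, $a_0$ and $a_1$ are either both constant, or both linear with opposite leading coefficients. Symbols are injective on $\tilde{\mathcal K}$, so $a_0(\delta)(t\chi)=a_1(\delta)\chi$. Constant coefficients would give $\chi=0$. In the linear case the equation reads

$$
(1+t)\,\delta\chi=(c_0+c_1t)\chi
$$

for some constants $c_0,c_1$. Thus $\chi$ is a multiple of $u^a(1-u)^{b+1}$ for some $a,b\in\mathbb C$.

Since $\chi/(1-u)$ belongs to (3.4), we have $\operatorname{Re}a>-\frac12$ and $\operatorname{Re}b>1$. As in Subsection 3.3, $\mathcal Y=\chi\,\mathbb C[u]$. Therefore $\tilde{\mathcal K}=u^a(1-u)^b\mathbb C[u]$, and $\tilde\varphi$ is a multiple of $u^a(1-u)^b$. ∎

Propositions 9, 11 and 12 exhaust all cases, and the restrictions on $\gamma$ were shown to be necessary in Subsection 3.1. This completes the proof of Theorem 3.

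## 6 When are H-systems T-systems?

Iserles & Webb (2026, Subsection 4.2) consider systems that are orthonormal in a Sobolev-like inner product

$$
\langle f,g\rangle_v=\sum_kv_k\int f^{(k)}\overline{g^{(k)}}\,\mathrm dx,\qquad v_k\ge0,
$$

and at the same time orthogonal with respect to (1.1). They give Hermite functions as an example that is also a T-system. Theorem 3 shows that, in our setting, there is exactly one more family.

**Corollary 13.** *Let $V$ be admissible and non-constant. Let $\Phi\subset\mathcal H_V$ have an irreducible, skew-Hermitian, tridiagonal differentiation matrix, and let it be orthogonal and complete in $\mathcal H_V$. Then, after rescaling and normalisation, one of the following holds:*

1. *$V=x^2+\gamma$ with $\gamma>-1$, and $\Phi$ consists of the Hermite functions;*
2. *$V=\kappa^2+\gamma\operatorname{sech}^2x$ with $\kappa>0$ and $0\ne\gamma>-\kappa(\kappa+1)$, and $\varphi_n=\operatorname{sech}^\kappa x\;\mathrm P_n^{(\kappa,\kappa)}(\tanh x)$.*

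*Both cases occur. The first is a T-system in $\mathrm L_2(\mathbb R)$, and the second is a T-system for the inner product $\int(f'\overline{g'}+\kappa^2f\overline g)\,\mathrm dx$.*

*Proof.* Normalising $\Phi$ in $\mathcal H_V$ produces a complete tridiagonal H-system and leaves the diagonal of $\mathscr D$ unchanged. This diagonal is purely imaginary, so (2.1) gives

$$
\int V'|\varphi_n|^2\,\mathrm dx=0,\qquad n\in\mathbb Z_+ .
$$

This excludes families IV and V, whose potentials are strictly monotone. Family II is excluded by (3.1).

In family III we have $V'=2(\alpha^2-\beta^2-\gamma y)(1-y^2)$. The condition therefore reads $\alpha^2-\beta^2=\gamma m_n$, where $m_n$ is the $n$th diagonal entry of the Jacobi matrix of $\mathrm P_n^{(2\alpha,2\beta)}$. Since $m_n\to0$, we obtain $\alpha=\beta$. This is case 2, with $\kappa=2\alpha$.

Conversely, Hermite functions form a T-system in $\mathrm L_2(\mathbb R)$. The functions in case 2 do not depend on $\gamma$, and by Subsection 3.1 they are also orthogonal for $\gamma=0$. For that value the potential is constant, so (2.1) shows that their differentiation matrix, after normalisation, is skew-Hermitian and tridiagonal. ∎

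## 7 Conclusion

For admissible non-constant potentials, we have found all the complete H-systems with a banded differentiation matrix. Allowing a wider band brings no new examples, since every such matrix is tridiagonal. The potential must be harmonic, Morse or Rosen–Morse. Up to a constant factor it determines the seed, except in families IV and V.

For every other admissible non-constant potential, no choice of seed gives both completeness and an exact short recurrence. Any gain from bandedness in those cases must come from approximating the Hessenberg matrix, and our results do not quantify the error of doing so.

The assumptions of Definition 1 leave out indefinite forms, operators whose spectrum reaches zero (such as that with $V=\mathrm e^{-x^2}$), and singular potentials. Whether further banded H-systems exist in those settings remains open.

## References

Antonsen, F. (1998), 'Sturmian basis functions for the harmonic oscillator', arXiv:quant-ph/9809062.

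Bachoc, C., Couvreur, A. & Zémor, G. (2018), 'Towards a function field version of Freiman's theorem', *Algebr. Comb.* **1**, 501–521.

Bochner, S. (1929), 'Über Sturm–Liouvillesche Polynomsysteme', *Math. Z.* **29**, 730–736.

Castrigiano, D. P. L. & Klopfer, W. (2000), 'Orthonormal bases of polynomials in one complex variable', arXiv:math/0011240.

Faber, V. & Manteuffel, T. (1984), 'Necessary and sufficient conditions for the existence of a conjugate gradient method', *SIAM J. Numer. Anal.* **21**, 352–362.

Iserles, A. & Webb, M. (2019), 'Orthogonal systems with a skew-symmetric differentiation matrix', *Found. Comput. Math.* **19**, 1191–1221.

Iserles, A. & Webb, M. (2023), 'Sobolev-orthogonal systems with tridiagonal skew-Hermitian differentiation matrices', *Stud. Appl. Math.* **150**; arXiv:2206.07560.

Iserles, A. & Webb, M. (2026), 'T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix', arXiv:2603.11628.

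Ismail, M. E. H. & Koelink, E. (2011), 'The J-matrix method', *Adv. Appl. Math.* **46**, 379–395.

Khavinson, D. & Stylianopoulos, N. (2010), Recurrence relations for orthogonal polynomials and algebraicity of solutions of the Dirichlet problem, *in* 'Around the Research of Vladimir Maz'ya II', Springer, pp. 219–228.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. & Clark, C. W., eds (2010), *NIST Handbook of Mathematical Functions*, Cambridge University Press.

Putinar, M. & Stylianopoulos, N. (2007), 'Finite-term relations for planar orthogonal polynomials', *Complex Anal. Oper. Theory* **1**, 447–456.

Rotenberg, M. (1962), 'Application of Sturmian functions to the Schroedinger three-body problem: elastic e⁺–H scattering', *Ann. Phys.* **19**, 262–278.

Tate, J. (1968), 'Residues of differentials on curves', *Ann. Sci. École Norm. Sup.* (4) **1**, 149–159.

van der Put, M. & Singer, M. F. (2003), *Galois Theory of Linear Differential Equations*, Springer.
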